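# Adaptive Constrained Control of Large Networks: When a Common Stabilizing Feedback Gain Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control (MPC) usually assumes one feedback gain that quadratically stabilizes the whole parametric uncertainty set. This paper asks when that assumption can be dropped without the required constraint sets growing with the size of the plant. We consider $N$ identical linear agents with measured states, bounded disturbances, and constant unknown couplings in a matrix ellipsoid. Some causal controller keeps the Euclidean norm of the states and inputs bounded independently of $N$ if and only if one fixed linear periodic gain contracts every admissible plant. If the best rate of such gains exceeds one, every controller incurs a peak exponential in $N$. For controllable single-input agents with matched uncertainty and an input gain of known sign, the condition is exactly the existence of a common quadratically stabilizing static gain for one agent, and a scalar integral decides it. Strictly beyond that threshold, the optimal peak is $e^{\Theta(N)}$. Gaussian couplings have the same threshold, even for randomized controllers. Finally, for every polytope of plants, a common quadratically stabilizing gain is necessary and sufficient for a bound independent of $N$ when the agents are mixed by unknown orthogonal matrices.

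## 1. Introduction

Model predictive control (MPC) enforces hard constraints by predicting how the plant will evolve. When the model is uncertain, robust and adaptive MPC enclose the possible trajectories in tubes, which must fit inside the constraint sets. Most constructions start from a linear gain and a quadratic Lyapunov function that are valid for every admissible model [3,4]. This requirement is restrictive. It can fail even when a nonlinear feedback admits a common quadratic Lyapunov function [6], and it limits the uncertainty that an adaptive scheme can be asked to learn.

Removing the requirement is therefore an active goal [1,2,5]. Dey and Bhasin [1] attach the gain and the Lyapunov function to the current parameter estimate, and assume that each model is stabilizable by its own gain. Their terminal set assumption nevertheless implies that one gain stabilizes all the models (Remark 1). This raises the question whether the common gain is an artifact of MPC design or a necessity.

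For a fixed plant dimension, learning can stabilize sets that have no common gain [7,8,9]. The price is a transient, which the constraints must accommodate. Its exact size is known for a scalar plant [10]. Chen and Hazan [11] construct particular plants for which it is exponential in the dimension, and exponential upper bounds appear in [11,12]. Sparse or low-rank parameters allow much smaller regret bounds [13]. These results do not give a criterion that separates the uncertainty sets with an exponential transient from those without one. Classical results on the futility of nonlinear control concern unmodeled dynamics [14]. They do not extend to constant parameters, for which even periodic controllers improve on time-invariant ones [15].

In this work, we give such a criterion for networks of identical agents with constant unknown couplings. The conclusion is that learning cannot enlarge the class of such uncertainty sets that can be handled with constraints independent of the network size. Whenever any controller succeeds, a fixed common gain succeeds too.

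To prove this, we embed an infinite-dimensional test plant into the network, one time step at a time, so that the controller can only act linearly on it. The embedding follows the resisting-oracle and Krylov reductions of optimization theory [16,17]; oracle arguments of this kind were brought to control in [11]. The test plant is Popescu's model of row contractions [18], and its norm estimate is of Haagerup type [19]. A volume argument, based on Oppenheim's determinant inequality [20], then rules out any benefit from time variation in the matched single-input case. The polytopic result is in the spirit of [21], where a matrix inequality test for robust stability becomes exact for operator-valued uncertainty.

The contributions are fourfold.

1. For arbitrary agents with couplings in a matrix ellipsoid, a bound independent of $N$ is achievable if and only if a common multi-step linear gain exists (Theorem 1).
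2. For controllable single-input agents with matched uncertainty and an input gain of known sign, this is equivalent to a common quadratically stabilizing static gain (Theorem 2).
3. For every polytope, the same static condition is exact under unknown orthogonal mixing of the agents (Theorem 3).
4. The threshold of Theorem 1 also governs typical Gaussian couplings (Theorem 4).

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_P^2=x^\top Px$. For a Hilbert space $\mathcal H$, an element of $\mathbb R^n\otimes\mathcal H$ is a list of $n$ vectors of $\mathcal H$, called its *blocks*. A matrix $M$ with $n$ columns acts on it as $M\otimes I$, and a linear map on $\mathcal H$ acts on each block. The volume $\operatorname{vol}(a_1,\dots,a_\ell)$ is the square root of the Gram determinant. It equals the product of the distances from each $a_j$ to the span of its predecessors.

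## 2. Problem Statement

Consider $N$ agents, each with $n$ states and $m$ inputs, governed by

$$x_{t+1}=\psi g_t+d_t,\qquad g_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \|d_t\|\le1. \tag{1}$$

Here $x_t\in\mathbb R^n\otimes\mathbb R^N$ and $u_t\in\mathbb R^m\otimes\mathbb R^N$. The parameter $\psi$ is constant and unknown, and belongs to a known set $\Psi_N$. A *controller* is any sequence of maps $(x_0,\dots,x_t)\mapsto u_t$. It may be centralized, nonlinear and dependent on $N$, so every adaptive or dual MPC scheme is included. Define

$$\Gamma(\Psi_N)=\inf_{x_0,\ \text{controller}}\ \sup_{\psi\in\Psi_N,\ d,\ t}\|g_t\|. \tag{2}$$

Let $\mathbb X$, $\mathbb U$ and $\mathbb D$ be state, input and disturbance sets. Suppose $\mathbb D$ contains the ball of radius $\bar d$ about the origin, and $\mathbb X\times\mathbb U$ lies in a ball of radius less than $\bar d\,\Gamma(\Psi_N)$ about the origin. Then, by scaling, no controller has any feasible initial state. The *objective* is to decide when $\sup_N\Gamma(\Psi_N)<\infty$.

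Two families are studied. In the *coupled family*, matrices $\psi_k=[A_k\ B_k]\in\mathbb R^{n\times(n+m)}$, $k=0,\dots,r$, are given and

$$\Psi_N^{\rm cpl}=\Big\{\psi_0\otimes I+\sum_{k=1}^r\psi_k\otimes\Theta_k\ :\ \Theta_k\in\mathbb R^{N\times N},\ \big\|[\Theta_1\ \cdots\ \Theta_r]\big\|\le1\Big\}. \tag{3}$$

This set is compact and convex. For $N=1$ it is an arbitrary ellipsoid of models. For larger $N$, each uncertain parameter becomes an unknown coupling matrix. Lower bounds for (3) also apply to every polytope that contains it.

In the *mixed family*, a polytope $\Psi$ with vertices $\psi^{[i]}=[A^{[i]}\ B^{[i]}]$, $i=1,\dots,L$, is given and

$$\Psi_N^{\rm mix}=\Big\{\sum_{j=1}^N\psi^{(j)}\otimes p_jq_j^\top\ :\ \psi^{(j)}\in\Psi,\ \{p_j\},\{q_j\}\text{ orthonormal bases of }\mathbb R^N\Big\}. \tag{4}$$

These are $N$ plants from $\Psi$ placed between two unknown lossless interconnections. This set is in general not convex.

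For a compact set $\Psi$ of single-agent models, let

$$\rho_q(\Psi)=\inf_{P\succ0,\,K}\ \max_{[A\ B]\in\Psi}\big\|P^{1/2}(A+BK)P^{-1/2}\big\|.$$

A common quadratically stabilizing linear gain exists exactly when $\rho_q(\Psi)<1$. The weaker, pointwise condition of [1] is stated next with a uniform constant. It is used only for an upper bound.

**Assumption 1.** There is $\beta\ge1$, independent of $N$, such that each $\psi=[A\ B]\in\Psi_N$ satisfies $\|\psi\|\le\beta$ and has its own pair $(P,K)$ with $0\prec P\preceq\beta I$ and

$$P-(A+BK)^\top P(A+BK)\succeq I+K^\top K.$$

**Remark 1.** The terminal set $\mathbb X_{TS}$ of [1] is bounded and admissible for the initial gain $K_0$. It is also invariant for a lumped disturbance that covers the entire model error. Hence $(A+BK_0)\mathbb X_{TS}\oplus\mathbb D\subseteq\mathbb X_{TS}$ for every admissible $[A\ B]$. Since $\mathbb D$ has an interior point, $K_0$ stabilizes all the models.

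## 3. Common gains without adaptation

This section concerns the coupled family (3).

### 3.1 Multi-step gains

A *$T$-step gain* is a collection of matrices $K_{t,s}\in\mathbb R^{m\times n}$, $0\le s\le t<T$, used as

$$u_t=\sum_{s=0}^tK_{t,s}x_s. \tag{5}$$

Each agent thus applies the same fixed linear rule to its own past states. Without disturbances, $x_T=F(\Theta)x_0$, where

$$F(\Theta)=\sum_{|\omega|\le T}F_\omega\otimes\Theta_\omega.$$

The sum is over words $\omega=k_1\cdots k_j$ in the letters $1,\dots,r$, and $\Theta_\omega=\Theta_{k_1}\cdots\Theta_{k_j}$. The coefficients $F_\omega$ do not depend on $N$. Define

$$\|F\|_\infty=\sup_{N,\Theta}\|F(\Theta)\|,\qquad \|F\|_2^2=\sum_\omega\|F_\omega\|_F^2,$$

where $\Theta$ ranges over the couplings allowed in (3). Let $v_T$ be the infimum of $\|F\|_\infty$ over all $T$-step gains. Concatenation gives $v_{T+T'}\le v_Tv_{T'}$, so

$$\rho_*:=\inf_{T\ge1}v_T^{1/T}=\lim_{T\to\infty}v_T^{1/T}.$$

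Thus $\rho_*<1$ means that one linear gain makes $\|x\|^2$ a common Lyapunov function for all the networks, sampled every $T$ steps.

**Lemma 1.** *If $\|F\|_\infty<1$, restart (5) every $T$ steps. There are $c>0$ and $\lambda\in(0,1)$, independent of $N$ and $\Theta$, such that*

$$\|g_t\|\le c\big(\lambda^t\|x_0\|+\sup_s\|d_s\|\big). \tag{6}$$

*Proof:* Within a period, all signals depend on the first state and on the disturbances through fixed polynomials in the $\Theta_k$, and $\|\Theta_k\|\le1$. Hence $\|x_{(j+1)T}\|\le\|F\|_\infty\|x_{jT}\|+c_1\sup_s\|d_s\|$. Iterating, and bounding the intermediate signals in the same way, gives (6). ∎

### 3.2 Test plant construction

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $e_{\omega,a}$, where $\omega$ is a word and $a\in\mathbb N$ is a label. Set $S_ke_{\omega,a}=e_{k\omega,a}$. The row $[S_1\ \cdots\ S_r]$ is an isometry, and its range is orthogonal to every $e_{\emptyset,a}$. The *test plant* is

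$$\psi(S)=\psi_0\otimes I+\sum_k\psi_k\otimes S_k.$$

A *source* is a unit vector $\varepsilon\in\mathbb R^n\otimes\mathcal F$ whose blocks are $n^{-1/2}e_{\emptyset,a}$ for $n$ distinct labels.

Under (5), a trajectory started from a source involves finitely many basis vectors up to any given time. Compressing the $S_k$ to their span gives a member of (3) with the same trajectory. Bounds that hold for all $N$ therefore hold for such trajectories.

**Lemma 2.** *For every $T$-step gain, including $T=0$, and every source $\varepsilon$,*

$$\|F\|_\infty\ \ge\ \|F(S)\varepsilon\|=\frac{\|F\|_2}{\sqrt n}\ \ge\ \frac{\|F\|_\infty}{\sqrt{n(T+1)}}\ \ge\ \frac{\rho_*^T}{\sqrt{n(T+1)}}. \tag{7}$$

*Proof:* The first inequality was just explained, and the equality follows from the orthonormality of the $e_{\omega,a}$. For admissible $\Theta$, induction gives $\sum_{|\omega|=j}\Theta_\omega\Theta_\omega^\top\preceq I$. Hence

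$$\Big\|\sum_{|\omega|=j}\Theta_\omega F_\omega x\Big\|^2\le\sum_{|\omega|=j}\|F_\omega x\|^2\le\sum_{|\omega|=j}\|F_\omega\|_F^2\,\|x\|^2.$$

The Cauchy–Schwarz inequality over $j=0,\dots,T$ gives $\|F\|_\infty\le\sqrt{T+1}\,\|F\|_2$. The last inequality follows from the definition of $\rho_*$. ∎

## 4. Limits of adaptive control

### 4.1 Parameter learning and its transient

We first record what learning guarantees without a common gain. The argument is a standard count of projection updates; compare [7,8].

**Lemma 3.** *Let $\Psi_N$ be compact and convex, and let Assumption 1 hold. Then $\Gamma(\Psi_N)\le e^{cN}$, where $c$ depends only on $n$ and $\beta$.*

*Proof:* Put $\epsilon=1/(4\beta^{3/2})$. Keep an estimate $\hat\psi\in\Psi_N$ with its pair $(P,K)$, and apply $u_t=Kx_t$. Update only if $\|x_{t+1}-\hat\psi g_t\|>\epsilon\|g_t\|+1$. In that case, replace $\hat\psi$ by its Frobenius projection onto the convex set

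$$\{\psi'\in\Psi_N:\|x_{t+1}-\psi'g_t\|\le1\},$$

which contains $\psi$. An update moves $\hat\psi$ by more than $\epsilon$, so it decreases $\|\hat\psi-\psi\|_F^2$ by at least $\epsilon^2$. That quantity is initially at most $4\beta^2nN$. There are therefore at most $J=64\beta^5nN$ updates.

Let $V_t=\|x_t\|_P$ with the current $P$, so that $\|g_t\|\le V_t$. At a step without an update,

$$V_{t+1}\le\big(\sqrt{1-1/\beta}+\sqrt\beta\,\epsilon\big)V_t+\sqrt\beta\le\lambda V_t+\sqrt\beta,\qquad\lambda=1-\frac1{4\beta}.$$

At an update, $V_{t+1}\le\beta^{3/2}V_t+\sqrt\beta$. Consequently $V_t\le(\beta^{3/2}/\lambda)^J(\lambda^tV_0+4\beta^{3/2})$. Take $x_0=0$. ∎

### 4.2 Necessity of a common gain

**Theorem 1.** *Let $T\ge1$ and $N\ge n+(n+m)T$. For every controller and every $x_0$, there are a constant $\psi\in\Psi_N^{\rm cpl}$ and admissible disturbances such that*

$$\|x_T\|^2\ \ge\ \frac1n\sum_{j=0}^{T-1}\frac{\rho_*^{2j}}{j+1}. \tag{8}$$

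*Consequently, $\sup_N\Gamma(\Psi_N^{\rm cpl})<\infty$ if and only if $\rho_*<1$. If $\rho_*>1$, then*

$$\liminf_{N\to\infty}\frac1N\log\Gamma(\Psi_N^{\rm cpl})\ge\frac{\log\rho_*}{n+m}.$$

*Proof:* Choose sources $\varepsilon_0,\dots,\varepsilon_{T-1}$ with disjoint labels. We construct a test trajectory

$$\xi_0=0,\qquad\xi_{t+1}=\psi(S)\begin{bmatrix}\xi_t\\\nu_t\end{bmatrix}+\varepsilon_t.$$

Let $\mathcal H_t$ be the span of the blocks of $\xi_0,\dots,\xi_t$. At time $t$ we maintain a linear isometry $J:\mathcal H_t\to\mathbb R^N$, a subspace $\mathcal Z_t\perp J\mathcal H_t$, and a decomposition

$$x_t=J\xi_t+x'_t,\qquad\text{with the blocks of }x'_t\text{ in }\mathcal Z_t.$$

Initially $x'_0=x_0$, and $\mathcal Z_0$ is the span of its blocks.

Let $u_t$ be the controller's response to $x_0,\dots,x_t$. Decompose it orthogonally as $u_t=J\nu_t+u'_t$, where the blocks of $\nu_t$ lie in $\mathcal H_t$ and those of $u'_t$ are orthogonal to $J\mathcal H_t$. This defines $\nu_t$, and hence $\xi_{t+1}$. Add the blocks of $u'_t$ to $\mathcal Z_t$ to obtain $\mathcal Z_{t+1}$, and set $x'_{t+1}=A_0x'_t+B_0u'_t$. Since

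$$\dim\mathcal H_{t+1}+\dim\mathcal Z_{t+1}\le n(t+1)+n+m(t+1)\le N,$$

we can extend $J$ isometrically to $\mathcal H_{t+1}$ with range orthogonal to $\mathcal Z_{t+1}$. Set $x_{t+1}=J\xi_{t+1}+x'_{t+1}$.

After $T$ steps, extend $J$ by zero on $\mathcal H_T^\perp$ and define

$$\Theta_k=JS_kJ^\top,\qquad d_t=J\varepsilon_t.$$

These are admissible because $\|J\|\le1$. Moreover $J^\top g_t=[\xi_t;\nu_t]$ for $t<T$. Therefore

$$\psi_0g_t+\sum_k(\psi_k\otimes\Theta_k)g_t+d_t=J\xi_{t+1}+x'_{t+1}=x_{t+1}.$$

The constructed sequence is thus the closed-loop trajectory of one constant plant.

The blocks of $\nu_t$ lie in $\mathcal H_t$, so $\nu_t=\sum_{s\le t}K_{t,s}\xi_s$ for some matrices $K_{t,s}$. Fix these matrices. By linearity,

$$\xi_T=\sum_{s=0}^{T-1}F^{(s)}(S)\varepsilon_s,$$

where $F^{(s)}$ belongs to the $(T-1-s)$-step gain $\{K_{t,t'}\}_{s<t'\le t<T}$. The terms are orthogonal because their labels differ. Lemma 2 and $\|x_T\|\ge\|\xi_T\|$ now give (8).

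For $\rho_*\ge1$ the sum in (8) diverges, and its last term gives the exponential bound. For $\rho_*<1$, apply Lemma 1. ∎

**Remark 2.** By Lemma 2, $\rho_*<1$ holds if and only if some $T$-step gain satisfies $(T+1)\|F\|_2^2<1$. This is a finite certificate that does not involve $N$. We do not bound the required $T$ in general.

### 4.3 Necessity of quadratic stabilizability

We now identify $\rho_*$ in the classical setting of adaptive control.

**Assumption 2.** The agents have one input, $(A_0,B_0)$ is controllable, and $\psi_k=B_0[C_k\ D_k]$ for $k=1,\dots,r$. The matrix $C$ with rows $C_k$ and the vector $D$ with entries $D_k$ satisfy $[C\ D]\ne0$ and $\|D\|<1$.

This covers autoregressive agents of any order with ellipsoidal uncertainty in all their coefficients. The bound $\|D\|<1$ says that the sign of the input gain is known. Put $\kappa=1-\|D\|^2$ and $\chi(\zeta)=\det(\zeta I-A_0)$, and define

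$$H(\zeta)=(\kappa I+DD^\top)^{1/2}\big(C\operatorname{adj}(\zeta I-A_0)B_0+D\chi(\zeta)\big),$$

$$M(\rho)=\rho^{-n}\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\|H(\rho e^{i\varphi})\|\,d\varphi\Big).$$

The vector polynomial $H(\zeta)=\sum_{j=0}^nH_j\zeta^j$ is nonzero, and $H_n=D$.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\rho_q=\rho_q(\Psi_1^{\rm cpl})$. Then $\rho_*=\rho_q$, and for each $\rho>0$ we have $\rho_q<\rho$ if and only if $M(\rho)<1$. In particular, the following are equivalent:*

1. *$\sup_N\Gamma(\Psi_N^{\rm cpl})<\infty$;*
2. *the single-agent set $\Psi_1^{\rm cpl}$ has a common quadratically stabilizing linear gain;*
3. *$M(1)<1$.*

*Proof:* The quantities $\rho_*$, $\rho_q$ and $M$ do not depend on the state coordinates. Use the controller canonical form, with $\mathsf q$ the forward shift:

$$x_t=(\eta_t,\dots,\eta_{t+n-1}),\qquad\chi(\mathsf q)\eta_t=u_t+w_t,$$

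where $z_t=Cx_t+Du_t$ and $w_t=[\Theta_1\ \cdots\ \Theta_r]z_t$. Disturbances play no role in this proof. Introduce

$$\bar w=w+D^\top z,\qquad\bar z=(\kappa I+DD^\top)^{1/2}(z+Dw).$$

Direct expansion gives

$$\|\bar z\|^2-\|\bar w\|^2=\kappa\big(\|z\|^2-\|w\|^2\big), \tag{9}$$

$$\bar z_t=H(\mathsf q)\eta_t,\qquad\chi(\mathsf q)\eta_t=\bar w_t+\kappa u_t-D^\top Cx_t. \tag{10}$$

*Step 1: $M(1)<1$ implies $\rho_q<1$.* For small $\epsilon>0$, the geometric mean $\mu^2$ of $\|H\|^2+\epsilon$ on the unit circle is less than one. By the Fejér–Riesz theorem, $\|H\|^2+\epsilon=\mu^2|p|^2$ on the circle, where $p$ is real, monic, of degree $n$, and has all its roots in the open unit disc.

Choose $K$ so that $(\kappa K-D^\top C)x_t=(\chi-p)(\mathsf q)\eta_t$, and set $u=Kx$. By (10), $p(\mathsf q)\eta=\bar w$. The system from $\bar w$ to $\bar z$ is then stable, with transfer function $H/p$ and $H_\infty$ norm less than one. The strict bounded real lemma [23] gives $P\succ0$ such that

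$$\|x^+\|_P^2-\|x\|_P^2+\|\bar z\|^2-\bar w^2<0\qquad\text{for all }(x,\bar w)\ne0.$$

For an admissible plant, $\|\bar z\|^2\ge\bar w^2$ by (9). Hence $\rho_q<1$.

*Step 2: $\rho_q<1$ implies $\rho_*<1$.* There are $P$, $K$ and $\lambda<1$ such that $\|x^+\|_P\le\lambda\|x\|_P$ whenever $w^2\le\|z\|^2$. If $C+DK=0$, then $w=0$ in every network and the claim follows. Otherwise the S-lemma [22] gives $\tau\ge0$ such that

$$\|x^+\|_P^2-\lambda^2\|x\|_P^2+\tau(\|z\|^2-w^2)\le0\qquad\text{for all }(x,w).$$

Sum this over the agents and use $\|w\|\le\|z\|$. Every network contracts by $\lambda$ in the norm given by $P\otimes I$.

*Step 3: $\rho_*<1$ implies $M(1)\le1$.* Run any $T$-step gain on the test plant. Let $\eta_0,\dots,\eta_{n-1}$ be distinct basis vectors with the empty word, and call their span $\mathcal V$. Put $\ell=T+n$ and

$$\Delta=\operatorname{vol}(\eta_0,\dots,\eta_{\ell-1}),\qquad b=\max_{t<\ell}\|\eta_t\|,\qquad h=\sum_j\|H_j\|,\qquad\sigma=\frac{1-\|D\|}{1+\|D\|}.$$

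We claim that

$$M(1)^{\ell}\le(hb/\sigma)^n. \tag{11}$$

In the test plant, $w_t$ is an isometric image of $z_t$ and is orthogonal to $\mathcal V$. Applying (9) to linear combinations shows that the families $(\bar w_t)$ and $(\bar z_t)$ have the same Gram matrix. Both $\eta_{t+n}-w_t$ and $\eta_{t+n}-\bar w_t$ lie in the span of $\eta_0,\dots,\eta_{t+n-1}$. Hence

$$\Delta=\operatorname{vol}(z_0,\dots,z_{T-1})=\operatorname{vol}(\eta_0,\dots,\eta_{n-1},\bar w_0,\dots,\bar w_{T-1}). \tag{12}$$

Any linear combination $\bar w=w+D^\top z$ of the $\bar w_t$ satisfies $\|w\|=\|z\|$, so

$$\operatorname{dist}(\bar w,\mathcal V)\ge(1-\|D\|)\|w\|\ge\sigma\|\bar w\|.$$

On the span of the $\bar w_t$, the projection onto $\mathcal V^\perp$ therefore has singular values in $[\sigma,1]$. At most $n$ of them differ from one, because $\dim\mathcal V=n$. By (12),

$$\Delta\ge\sigma^n\operatorname{vol}(\bar w_0,\dots,\bar w_{T-1})=\sigma^n\operatorname{vol}(\bar z_0,\dots,\bar z_{T-1}). \tag{13}$$

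For the opposite estimate, complexify the spaces. Let $\zeta_1,\dots,\zeta_\ell$ be the roots of $\zeta^\ell=\alpha$, where $|\alpha|=1$. The average of $\sum_j\log\|H(\zeta_j)\|$ over $\alpha$ is $\ell\log M(1)$. We may thus fix $\alpha$ with $\prod_j\|H(\zeta_j)\|\ge M(1)^\ell$.

Extend $\eta_0,\dots,\eta_{\ell-1}$ by $\eta_{t+\ell}=\alpha\eta_t$, and put $\tilde z_t=H(\mathsf q)\eta_t$ for $0\le t<\ell$. Then $\tilde z_t=\bar z_t$ for $t<T$, and the other $n$ vectors have norm at most $hb$. Hence

$$\operatorname{vol}(\tilde z_0,\dots,\tilde z_{\ell-1})\le(hb)^n\operatorname{vol}(\bar z_0,\dots,\bar z_{T-1}). \tag{14}$$

The unitary transform $\hat\eta_j=\ell^{-1/2}\sum_{t<\ell}\zeta_j^{-t}\eta_t$ preserves volumes. It sends $(\tilde z_t)$ to $(H(\zeta_j)\otimes\hat\eta_j)$. The predecessors of $H(\zeta_j)\otimes\hat\eta_j$ lie in $\mathbb C^r\otimes\operatorname{span}(\hat\eta_1,\dots,\hat\eta_{j-1})$. Its distance from their span is therefore at least $\|H(\zeta_j)\|$ times the distance of $\hat\eta_j$ from the span of its own predecessors. Multiplying over $j$ gives

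$$\operatorname{vol}(\tilde z_0,\dots,\tilde z_{\ell-1})\ge M(1)^\ell\Delta. \tag{15}$$

Inequalities (13)–(15) prove (11) whenever $\Delta>0$.

To remove this restriction, note that $\Delta^2$ is a polynomial in the entries of the gain. We show that it is not identically zero. Take a static gain with $C+DK\ne0$. Then $z_t=Z(\mathsf q)\eta_t$ for a nonzero vector polynomial $Z$ of degree less than $n$. If $\eta_0,\dots,\eta_{t+n-1}$ are independent, then so are $z_0,\dots,z_t$. By (12) with horizon $t+1$, so are $\eta_0,\dots,\eta_{t+n}$. Induction gives $\Delta>0$ for this gain. Thus (11) holds on a dense set of gains, and by continuity for all gains.

If $\rho_*<1$, apply (11) to the first $T$ steps of the periodic gain of Lemma 1. Then $b$ is bounded independently of $T$, and letting $T\to\infty$ gives $M(1)\le1$.

*Step 4: scaling.* Dividing all the $\psi_k$ by $\rho$ divides $\rho_q$ and $\rho_*$ by $\rho$, and replaces $M(1)$ by $M(\rho)$. Steps 1–3 therefore yield

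$$M(\rho)<1\ \Rightarrow\ \rho_q<\rho\ \Rightarrow\ \rho_*<\rho\ \Rightarrow\ M(\rho)\le1.$$

Since $\log\|H\|$ is subharmonic, $\log M$ is convex in $\log\rho$. Also $M(\rho)\to\|D\|<1$ as $\rho\to\infty$. If $\rho_*<\rho'<\rho$, then $M(\rho')\le1$, and convexity gives $M(\rho)<1$. The first three conditions in the chain are thus equivalent. Theorem 1 completes the proof. ∎

**Corollary 1.** *Under Assumption 2, if $\rho_q>1$, then $\log\Gamma(\Psi_N^{\rm cpl})=\Theta(N)$.*

*Proof:* The lower bound follows from Theorems 1 and 2. For the upper bound, choose $K_0$ with $A_0+B_0K_0$ stable. Since $\|\sum_kD_k\Theta_k\|\le\|D\|<1$, the gains

$$K=\Big(I+\sum_kD_k\Theta_k\Big)^{-1}\Big(K_0\otimes I-\sum_kC_k\otimes\Theta_k\Big)$$

are bounded uniformly in $N$ and $\Theta$. Each gives the closed loop $(A_0+B_0K_0)\otimes I$. Hence Assumption 1 holds, and Lemma 3 applies. ∎

The next result needs no structural assumption on the agents. In exchange, their interconnection is entirely unknown.

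**Theorem 3.** *For every polytope $\Psi$, $\sup_N\Gamma(\Psi_N^{\rm mix})<\infty$ if and only if $\rho_q(\Psi)<1$. If $\rho=\rho_q(\Psi)\ge1$, $T\ge1$ and $N\ge n+(m+2nL)T$, then*

$$\Gamma(\Psi_N^{\rm mix})\ge1+\rho+\dots+\rho^{T-1}.$$

*Proof:* Under a gain $K$, the closed loop is $\sum_j(A^{(j)}+B^{(j)}K)\otimes p_jq_j^\top$. Its norm induced by $P\otimes I$ is the largest $P$-induced norm of the matrices $A^{(j)}+B^{(j)}K$. This proves sufficiency.

Now let $\rho=\rho_q(\Psi)\ge1$. There are no symmetric $X$ and no $G$ for which all the matrices

$$\begin{bmatrix}\rho X&(A^{[i]}X+B^{[i]}G)^\top\\A^{[i]}X+B^{[i]}G&\rho X\end{bmatrix},\qquad i=1,\dots,L,$$

are positive definite. Indeed, $P=X^{-1}$ and $K=GX^{-1}$ would then achieve a rate below $\rho$. As $(X,G)$ varies, these tuples form a linear subspace. By separation, a nonzero tuple of positive semidefinite matrices is orthogonal to it. Factor its members as $[Z_i;-Y_i][Z_i;-Y_i]^\top$, with $Z_i,Y_i\in\mathbb R^{n\times2n}$.

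Concatenate the matrices $Z_i$, $Y_i$, $A^{[i]\top}Y_i$ and $B^{[i]\top}Y_i$ over $i$ into $Z$, $Y$, $\tilde A$ and $\tilde B$. Each has $b=2nL$ columns. Orthogonality reads

$$\tilde BZ^\top=0,\qquad\tilde AZ^\top+Z\tilde A^\top=\rho(ZZ^\top+YY^\top).$$

If $Y=0$, the second identity forces $Z=0$, which is excluded. We may therefore normalize $\|Y\|_F=1$. Let $\Pi$ be the orthogonal projection onto the row space of $Z$. Then $\tilde B\Pi=0$ and

$$0\preceq(\tilde A\Pi-\rho Z)(\tilde A\Pi-\rho Z)^\top=\tilde A\Pi\tilde A^\top-\rho^2YY^\top.$$

Hence $\tilde A\Pi V_0=\rho Y$ for some contraction $V_0$. The contraction $V=\Pi V_0$ satisfies

$$\tilde AV=\rho Y,\qquad\tilde BV=0. \tag{16}$$

We define the plant progressively on mutually orthogonal subspaces $\mathcal Z,\mathcal E_1,\dots,\mathcal E_T$ of $\mathbb R^N$. Each $\mathcal E_t$ has dimension $b$ and a reference orthonormal basis. On $\mathcal Z$ the plant acts as $\psi^{[1]}\otimes I$. Initially $\mathcal Z$ is the span of the blocks of $x_0$.

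After $u_t$ is chosen, enlarge $\mathcal Z$ by at most $m$ directions so that $\mathcal Z+\mathcal E_1+\dots+\mathcal E_t$ contains its blocks. Choose $\mathcal E_{t+1}$ orthogonal to this sum, which the bound on $N$ permits. Let $d_t$ have its blocks in $\mathcal E_{t+1}$, with coordinate matrix $Y$.

For $t\ge1$, let $X_t$ and $U_t$ be the coordinate matrices of the components of $x_t$ and $u_t$ in $\mathcal E_t$. Define the plant on $\mathcal E_t$ as follows. The vectors $q_j$ are the basis of $\mathcal E_t$ given by the columns of an orthogonal matrix $O$. The vectors $p_j$ are the reference basis of $\mathcal E_{t+1}$. The model $\psi^{(j)}$ is the vertex to which column $j$ of $Y$ belongs. In the Frobenius inner product,

$$\langle Y,X_{t+1}\rangle=\langle\tilde A,X_tO\rangle+\langle\tilde B,U_tO\rangle+1.$$

A linear functional has the same maximum over orthogonal matrices as over contractions. Choose a maximizing $O$ and compare it with $V^\top$. By (16),

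$$\langle Y,X_{t+1}\rangle\ge\rho\langle Y,X_t\rangle+1,\qquad\langle Y,X_1\rangle=1.$$

Each transition uses only the part of the plant already defined, and that part is never changed. Finally, map $\mathcal E_T$ onto $\mathcal E_1$ using any vertex, and add the unused directions to $\mathcal Z$. The result is a constant member of (4) that generates the constructed trajectory. It satisfies $\|x_T\|\ge\langle Y,X_T\rangle\ge\sum_{j<T}\rho^j$. ∎

### 4.4 Random couplings

The threshold of Theorem 1 is not caused by exceptional couplings. In this subsection, controllers are measurable and may use a random seed independent of the plant.

**Theorem 4.** *Let $\psi=\psi_0\otimes I+\sum_k\psi_k\otimes\Theta_k$, where all entries of the $\Theta_k$ are independent $\mathcal N(0,1/N)$ variables.*

*(a) If $\rho_*<1$, one periodic gain satisfies (6) for all initial states and disturbances, with constants independent of $N$, with probability tending to one.*

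*(b) If $\rho_*>1$, there is $c>0$ with the following property for all large $N$. Let $d=0$, and let $x_0$ be a fixed unit vector with orthogonal blocks of equal length. Then every controller has $\sup_t\|x_t\|\ge e^{cN}$ with probability at least $1-e^{-cN}$.*

*Proof:* (a) We use the following theorem of Schultz [24]. The norm of any fixed polynomial in these matrices converges almost surely to its norm in a free circular system. Such a system is $c_k=S_k+S_k'^{\,*}$, where the $S_k$ and $S'_k$ are the creation operators of a Fock space on $2r$ letters. These are isometries with mutually orthogonal ranges.

Since $S_k'^{\,*}S_l=0$, a word of length $j$ in the $c_k$ is a sum of $j+1$ terms. Each term is a product of some $S_k$ followed by a product of some $S_k'^{\,*}$. For a fixed splitting point, the corresponding part of a homogeneous scalar polynomial is a product of a row isometry, a coefficient matrix and the adjoint of a row isometry. Its norm is at most the Euclidean norm of the coefficients. Summing over splitting points and degrees, and then over matrix entries, gives

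$$\limsup_{N\to\infty}\|F(\Theta)\|\le(T+1)^{3/2}\|F\|_2\qquad\text{almost surely}.$$

By (7), repeating a contracting gain makes $\|F\|_2$ exponentially small in $T$. The right side is thus less than one for some $T$. Since also $\|\Theta_k\|\to2$, the proof of Lemma 1 applies.

(b) Fix the seed, and choose $\sigma<1$ with $\sigma\rho_*>1$. Write $x_{t+1}=\psi_0g_t+w_t$ and $\Theta=[\Theta_1\ \cdots\ \Theta_r]$. The $i$th block of $w_t$ is $\Theta z_{t,i}$, where $z_{t,i}$ collects the $i$th blocks of $\psi_1g_t,\dots,\psi_rg_t$. Orthonormalize the $z_{t,i}$ in chronological order, omitting dependent ones, to obtain $q_1,q_2,\dots$. Each $q_j$ is determined by $\Theta q_1,\dots,\Theta q_{j-1}$. Given those vectors, $\Theta q_j$ has the law $\mathcal N(0,I/N)$.

Build a matrix $E$ whose first columns are the normalized blocks of $x_0$. At each time $t<T$, first append at most $m$ orthonormal *input columns*, orthogonal to the earlier columns, so that the range contains the blocks of $u_t$. Then append the new vectors $\Theta q_j$. There are at most $\ell=n+(n+m)T$ columns.

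Consider the triangular factor $R$ in the QR factorization of $E$. A non-Gaussian column of $E$ gives a column of the identity. Given the past, a Gaussian column in position $j$ gives independent $\mathcal N(0,1/N)$ entries above the diagonal. Its diagonal entry is an independent $\chi_{N-j+1}$ variable divided by $\sqrt N$.

Replace the other columns of $R$ by independent columns with these laws, and pad to size $\ell$ in the same way. The resulting matrix $R'$ has independent entries, and $\|R-I\|\le\|R'-I\|$. Apply the standard bounds for Gaussian vectors and matrices [25, Theorems 3.1.1 and 4.4.5] to its diagonal and off-diagonal parts. They give $\tau,c'>0$ such that, for $T=\lfloor\tau N\rfloor$ and large $N$, $\|R'-I\|\le1-\sigma$ with probability at least $1-e^{-c'N}$. On this event, the smallest singular value of $E$ is at least $\sigma$.

For $v$ in the range of $E$, let $\hat v$ be its coordinate vector with the input coordinates set to zero. This map is linear and $\|\hat v\|\le\|v\|/\sigma$. In particular $\hat x_{t+1}=\psi_0\hat g_t+\hat w_t$. The $i$th block of $\hat w_t$ has the coordinates $\langle q_j,z_{t,i}\rangle$. Therefore the blocks of $\hat w$ are orthogonal to those of $\hat x_0$, and

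$$\operatorname{Gram}(\hat w)=\operatorname{Gram}(z)\succeq\sigma^2\operatorname{Gram}(\hat z). \tag{17}$$

The blocks of $\hat x_0,\hat w_0,\dots,\hat w_{t-1}$ span all the non-input coordinates created before time $t$. Their span thus contains the blocks of $\hat u_t$. By induction, it is contained in the span of the blocks of $\hat x_0,\dots,\hat x_t$. Hence $\hat u$ obeys (5) for some realized $T$-step gain.

Run that gain on the test plant from a source. There, too, $w$ is orthogonal to the initial blocks, and $\operatorname{Gram}(w)=\operatorname{Gram}(z)$. In both systems, $x_t$ and $g_t$ are the same matrix combinations of the initial state and $w_0,\dots,w_{t-1}$. Such combinations preserve the ordering of Gram matrices. By (17) and induction, the Gram matrix of the blocks of $(\hat x_0,\hat w_0,\dots,\hat w_{t-1})$ dominates $\sigma^{2t}$ times its counterpart in the test plant. Lemma 2 now gives

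$$\|x_T\|\ge\sigma\|\hat x_T\|\ge\frac{\sigma(\sigma\rho_*)^T}{\sqrt{n(T+1)}}.$$

Since $T=\lfloor\tau N\rfloor$, this proves (b). ∎

## 5. Numerical Examples

Consider first the second-order agent

$$y_{t+1}=(a_1+\delta\theta_1)y_t+(a_2+\delta\theta_2)y_{t-1}+u_t,\qquad\theta_1^2+\theta_2^2\le1.$$

Assumption 2 holds, and $M(\rho)=\delta\sqrt{1+\rho^2}/\rho^2$. Constraint sets of size independent of $N$ suffice exactly when $\delta<1/\sqrt2$, although every plant is stabilizable for every $\delta$. For $\delta=1$ we obtain $\rho_*^2=(1+\sqrt5)/2$. With $N=302$ and $T=100$, inequality (8) gives $\Gamma(\Psi_N^{\rm cpl})>10^9$. No controller has a feasible initial state unless the constraints exceed the disturbance bound by that factor.

Next, consider an uncertain input gain:

$$x_{t+1}=(a+\delta_1\theta_1)x_t+(1+\delta_2\theta_2)u_t,\qquad0<\delta_2<1.$$

Here $\|H(\zeta)\|^2=(1-\delta_2^2)\delta_1^2+\delta_2^2|\zeta-a|^2$. Evaluating the integral shows that $M(1)<1$ exactly when $\delta_1^2+a^2\delta_2^2<1$. This is the condition under which the nominal deadbeat gain $K=-a$ is quadratically stabilizing. No adaptive law extends this range with a bound independent of $N$.

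Finally, the identity $\rho_*=\rho_q$ can fail without Assumption 2. Take $\delta>1$, $|\theta|\le1$ and

$$y_1^+=\delta\theta y_2+u_1,\qquad y_2^+=y_1,\qquad y_3^+=\theta u_2.$$

The gain $u_1=-\delta y_3$, $u_2=y_1$ brings every network to zero in three steps, so $\rho_*=0$. For an arbitrary gain, write the single-agent closed loop as $M_0+\theta M_1$. The first row of $M_1M_0$ is $[\delta\ 0\ 0]$, so $\delta$ is an eigenvalue of this product. In any induced norm, $M_0$ and $M_1$ are each bounded by the larger of the norms of $M_0\pm M_1$. Hence $\rho_q\ge\sqrt\delta>1$. In agreement with Theorem 1, a common gain exists, but it has no one-step common quadratic Lyapunov function.

## 6. Conclusion

This paper establishes converse results for the common gain assumption of adaptive MPC. For identical agents with constant couplings in a matrix ellipsoid, a bound independent of the network size is achievable only when a fixed linear periodic gain achieves one. For controllable single-input agents with matched uncertainty and an input gain of known sign, the exact condition is a common quadratically stabilizing static gain. The same condition is exact for arbitrary polytopes under unknown orthogonal mixing. Strictly beyond these thresholds, every controller needs constraint sets that grow exponentially with the number of agents. Schemes that dispense with a common gain at scale must therefore use further structure, such as sparsity or a known interconnection. The exact exponential rate of the optimal peak, and an algorithm that computes $\rho_*$ for general agents, are not obtained here.
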